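\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,booktabs,cite}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\one}{\mathbf{1}}
\newenvironment{pf}[1]{\smallskip\noindent{\it #1:}}{\hfill$\blacksquare$\par\medskip}

\begin{document}
\allowdisplaybreaks

\title{Finite-time guarantees at all scales for Markov chain Monte Carlo
optimization on continuous domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lecchini-Visintini, Lygeros and Maciejowski proved that a sample from the
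target distribution of simulated annealing is, with high confidence, nearly
optimal outside a small fraction of the domain. We show that, under the same
assumptions, the sample has this property simultaneously in a whole sequence
of shrinking neighbourhoods, and we find the exact worst-case confidence for
every number of scales, finite or infinite. We then prove that a slice sampler
attains the guarantee at all scales in an explicit polynomial number of
iterations, for every bounded measurable criterion, in every dimension and
without any assumption on mixing.
\end{abstract}

\section{Introduction}

An arbitrary function of continuous variables cannot be maximized from
finitely many of its values, because the best points may form a set too small
to be found. A guarantee that covers every criterion must rest on a weaker
notion of solution. For simulated annealing \cite{KGV}, and for Markov chain
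Monte Carlo (MCMC) methods in general, such a guarantee was given by
Lecchini-Visintini, Lygeros and Maciejowski \cite{LLM,LLM07}, who built on work
of Vidyasagar \cite{Vid}. They call a point an approximate domain optimizer of
a criterion $U$ if the points which beat it by more than $\epsilon$ fill at
most a fraction $\alpha$ of the domain. Their main result
\cite[Theorem 2]{LLM} is a lower bound on the probability that a sample from
the density proportional to $[U+\delta]^J$ has this property. The state of a
Markov chain inherits the bound, less its total variation distance from that
target.

This notion examines the domain at one scale only. An approximate domain
optimizer may lie on a steep slope, where a short random step often improves it
by much more than $\epsilon$. In this paper we show that the same target
distribution excludes such points too. The better points fill at most a
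fraction $\alpha$ of the domain, and also of every member of a sequence of
shrinking neighbourhoods of the sample, all at once. There are two main
results. Theorem \ref{thm:eq} gives the exact worst-case confidence of this
statement for any number of scales. It implies \cite[Theorem 2]{LLM}, and at
the usual confidence levels the exponent $J$ prescribed in \cite{LLM} for one
scale already suffices for infinitely many. Theorem \ref{thm:time} gives a
guarantee at all scales for the $k$-th state of a slice sampler, with no total
variation term. Up to logarithms, $\alpha^{-1}\epsilon^{-3/2}$ iterations
suffice at fixed confidence, and this rate is sharp for the sampler.

Later work has moved in other directions. For noisy criteria, the one-scale
problem has been studied as pure exploration in infinite-armed bandits
\cite{AAKA,GS}. For smooth criteria there are confidence estimates which depend
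on energy barriers; see \cite{KM} for a recent account. Closest to our
finite-time analysis is the theory of locally stationary distributions
\cite{BCESZ,LMRRW}. It observes that a reversible chain dissipates little
entropy at a random time, even if it has not mixed, and uses this to transfer
local properties of the target to the chain. We follow that principle. The
difficulty here is to control infinitely many scales by a single Dirichlet
form, and our main technical step is a maximal inequality which does so
(Lemma \ref{lem:max}). Several tools are borrowed. The neighbourhoods are
localization schemes in the sense of Chen and Eldan \cite{CE}, and the sampler
follows Neal's shrinkage procedure \cite{Neal}. The stopping arguments descend
from Doob's maximal inequality and from Rota's use of it for Markov kernels
\cite{Rota}. The passage from a random to a fixed time uses a thermodynamic
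uncertainty relation of the kind in \cite{LGU}.

Section \ref{sec:opt} defines approximate optimizers at several scales.
Section \ref{sec:eq} gives the guarantee for the target distribution, and
Section \ref{sec:conv} the guarantees for the chains, with lower bounds.
Section \ref{sec:ex} contains two examples, Section \ref{sec:comp} a comparison
with other methods, and Section \ref{sec:end} the conclusions. The proofs are
collected in the Appendix.

\section{Approximate optimizers at several scales}\label{sec:opt}

We wish to maximize $U:\Theta\to\mathbb{R}$, where
$\Theta\subseteq\mathbb{R}^n$. Throughout we make the basic assumption of
\cite{LLM}.

\begin{assumption}\label{as:1}
$\Theta$ is a Borel set of finite positive Lebesgue measure $\lambda(\Theta)$,
and $U$ is a Borel function with values in $[0,1]$.
\end{assumption}

Let $\mu$ be the uniform distribution on $\Theta$. The set of approximate
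domain optimizers with value imprecision $\epsilon$ and residual domain
$\alpha$ is
\[
\Theta(\epsilon,\alpha)=\{\theta:\ \mu(U>U(\theta)+\epsilon)\le\alpha\}.
\]
We shall impose the same inequality with $\mu$ replaced by distributions which
close in on $\theta$.

\begin{definition}\label{def:scheme}
Let $m\in\{1,2,\dots,\infty\}$. A \emph{scheme with $m$ scales} is a randomized
rule which, given a point $\theta$, generates $Z_0,Y_1,Z_1,Y_2,Z_2,\dots$, with
indices less than $m$, as follows. The \emph{observation} $Y_i$ is drawn from a
distribution which may depend on $\theta$ and on the past. Put
$\cF_i=\sigma(Z_0,Y_1,\dots,Z_{i-1},Y_i)$, with $\cF_0$ trivial. The
\emph{neighbourhood} $\mu_i$ is the posterior distribution of $\theta$ given
$\cF_i$, computed with the prior $\mu$. The \emph{trial point} $Z_i$ is drawn
from $\mu_i$ with fresh randomness.
\end{definition}

A scheme does not involve $U$, and always $\mu_0=\mu$. We write
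$Q_i(\theta,\cdot)$ for the law of $Z_i$ when the scheme is run from $\theta$.
Here are three examples.

\emph{Nested partitions.} Take successively finer countable Borel partitions of
$\Theta$, the one with index $0$ being trivial, and let $Y_i$ be the cell of the
$i$-th partition which contains $\theta$. Then $\mu_i$ is uniform on that cell.
On any domain one may use its intersections with dyadic cubes.

\emph{Shrinking boxes} \cite{Neal}. Let $\Theta$ be a box, and let $Y_{i+1}$
record on which side of $Z_i$ the point $\theta$ lies in each coordinate. Then
the $\mu_i$ are uniform on random nested boxes around $\theta$.

\emph{Gaussian steps.} Let $\Theta=[0,1]^n$, $m=\infty$ and
$s_i=e^{-(i-1)/n}$. Let $\varphi:\mathbb{R}^n\to\Theta$ fold each coordinate by
repeated reflection at $0$ and $1$. For $i\ge1$ put
$Y_i=\varphi(\theta+W(s_i^2/2))$, where $W$ is a standard Brownian motion.
Reflected Brownian motion is a Markov process reversible for $\mu$. Hence, with
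$\xi$ a standard Gaussian vector, $\mu_i$ is the law of
$\varphi(Y_i+s_i\xi/\sqrt2)$ and $Q_i(\theta,\cdot)$ is the law of
$\varphi(\theta+s_i\xi)$.

\begin{definition}\label{def:multi}
Run the scheme from $\theta$ and put
\[
\cR_\epsilon(\theta)=\sup_{0\le i<m}\mu_i\big(U>U(\theta)+\epsilon\big).
\]
We call $\theta$ a \emph{multiscale optimizer} with value imprecision
$\epsilon$ and residual domain $\alpha$ if $\cR_\epsilon(\theta)\le\alpha$.
\end{definition}

Every multiscale optimizer belongs to $\Theta(\epsilon,\alpha)$, and for $m=1$
the two notions agree. For nested partitions $\cR_\epsilon$ is a function of
$\theta$ alone. In general it also depends on the random neighbourhoods, and
our probability statements include a fresh run of the scheme. This randomness
can be removed at the price of a logarithm, by passing to
\[
\overline{\cR}_\epsilon(\theta)
=\sup_{0\le i<m}Q_i\big(\theta,\{U>U(\theta)+\epsilon\}\big).
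\]

\begin{proposition}\label{prop:avg}
Let $\bt$ be a random point such that $\Pr(\cR_\epsilon(\bt)>a)\le c/a$ for all
$a\in(0,1)$. Then, for all $\alpha\in(0,1)$,
\[
\Pr\big(\overline{\cR}_\epsilon(\bt)>\alpha\big)
\le\frac{2c}{\alpha}\log\frac2\alpha .
\]
\end{proposition}

Both main theorems provide bounds of the form required here. In the Gaussian
scheme, for $s_{i+1}<s\le s_i$ the density of $s\xi$ is at most $e$ times that
of $s_i\xi$. So $\overline{\cR}_\epsilon(\theta)\le\alpha$ implies that, for
\emph{every} step size $s\in(0,1]$, a reflected Gaussian step from $\theta$
gains more than $\epsilon$ with probability at most $e\alpha$.

\section{Optimization with MCMC: guarantees at all scales}\label{sec:eq}

For $J>0$, $\delta>0$ and $\epsilon\in[0,1]$ put
\[
w(\theta)=[U(\theta)+\delta]^J,\qquad
\pi(d\theta)=\frac{w(\theta)\mu(d\theta)}{\mu(w)},\qquad
\kappa=\Big[1-\frac{\epsilon}{1+\delta}\Big]^J,
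\]
where $\mu(w)=\int w\,d\mu$. Theorem 2 of \cite{LLM} states that, for $J\ge1$
and $\alpha\in(0,1]$,
\begin{equation}\label{eq:old}
\pi(\Theta(\epsilon,\alpha))\ge
\left(1+\Big[\frac{1+\delta}{\epsilon+1+\delta}\Big]^J
\Big[\frac1\alpha\,\frac{1+\delta}{\epsilon+\delta}-1\Big]
\frac{1+\delta}{\delta}\right)^{-1}.
\end{equation}
One can apply such a bound within each neighbourhood and add up the failure
probabilities. This loses a factor $m$ and gives nothing for $m=\infty$. The
true dependence on $m$ is as follows. We omit the trivial case $\alpha=1$.

\begin{theorem}\label{thm:eq}
Let Assumption \ref{as:1} hold, and consider any scheme with $m$ scales. Let
$\alpha\in(0,1)$ and $\epsilon\in[0,1]$, with $\epsilon>0$ if $m=\infty$. Let
$\ell$ be the largest integer such that $\ell\le m$ and $\ell\epsilon<1$. If
$\bt\sim\pi$, then
\begin{equation}\label{eq:new}
\Pr\big(\cR_\epsilon(\bt)\le\alpha\big)\ge
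\left(1+(1-\alpha)\sum_{j=1}^{\ell}\frac1{\alpha^{j}}
\Big[1-\frac{j\epsilon}{1+\delta}\Big]^J\right)^{-1}.
\end{equation}
For every $\Theta$ and all values of the parameters, the right-hand side is the
infimum of the left-hand side over all criteria and all schemes of $m$ nested
partitions.
\end{theorem}

The case $m=1$ is elementary. It implies (\ref{eq:old}) for all parameter
values, because $1-x\le1/(1+x)$ for $x\ge0$ and $\epsilon\le1$. The content of
the theorem is that the further scales add only terms of order
$(\kappa/\alpha)^2,(\kappa/\alpha)^3,\dots$, whose sum is negligible at high
confidence.

\begin{corollary}\label{cor:J}
In the setting of Theorem \ref{thm:eq},
$\Pr(\cR_\epsilon(\bt)>\alpha)\le\kappa/\alpha$. In particular, for
$\epsilon>0$ and $\sigma\in(0,1)$, if
\begin{equation}\label{eq:J}
J\ge\frac{1+\delta}{\epsilon}\log\frac{1}{\alpha(1-\sigma)}
\end{equation}
then $\bt$ is a multiscale optimizer with confidence at least $\sigma$, whatever
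the number of scales.
\end{corollary}

For a single scale, \cite[Corollary 3]{LLM} asks for
\begin{equation}\label{eq:Jold}
J\ge\frac{1+\epsilon+\delta}{\epsilon}
\Big[\log\frac{\sigma}{\alpha(1-\sigma)}+2\log\frac{1+\delta}{\delta}\Big].
\end{equation}
Condition (\ref{eq:J}) is weaker than (\ref{eq:Jold}) whenever
$\sigma\ge\delta^2/(1+\delta)^2$, for instance if $\delta\le1$ and
$\sigma\ge1/4$.

Balls centred at the sample are not of the form in
Definition \ref{def:scheme}. For them, Bourgain's maximal theorem
\cite{Bourgain} gives a similar conclusion, again free of the dimension.

\begin{proposition}\label{prop:balls}
There is an absolute constant $C$ with the following property. Let
Assumption \ref{as:1} hold, let $\alpha\in(0,1)$, and let $B(\theta,r)$ denote
the balls of any norm on $\mathbb{R}^n$. With probability at least
$1-C\kappa/\alpha^2$, a sample $\bt\sim\pi$ satisfies
\[
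\lambda\big(\{\theta'\in\Theta\cap B(\bt,r):U(\theta')>U(\bt)+\epsilon\}\big)
\le\alpha\,\lambda(B(\bt,r))\qquad\text{for all }r>0 .
\]
\end{proposition}

\section{Convergence}\label{sec:conv}

As in \cite[Proposition 4]{LLM}, the preceding bounds hold for the state of any
chain after subtracting its total variation distance from $\pi$. The general
bound on that distance in \cite[Proposition 9]{LLM} needs of the order of $e^H$
iterations, where
\[
H=J\log\frac{1+\delta}{\delta}.
\]
We avoid this distance altogether. The algorithms of \cite{LLM} are numbered I
and II, so we give the next number to the following slice sampler.

\medskip
\noindent{\bf Algorithm III.} Draw $\bt_0$ from $\mu$. Given $\bt_k$, set
$\bt_{k+1}=\bt_k$ with probability $1/2$. Otherwise:
\begin{enumerate}
\item Draw a level $v$ uniformly from $(0,w(\bt_k))$.
\item Run the scheme from $\bt_k$ until the first $i<m$ with $w(Z_i)>v$.
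\item Set $\bt_{k+1}=Z_i$, or $\bt_{k+1}=\bt_k$ if there is no such $i$.
\end{enumerate}
\medskip

The chain is reversible for $\pi$. Every iteration terminates with probability
one, even if $m=\infty$ (Lemma \ref{lem:rev}).

\begin{theorem}\label{thm:time}
Let Assumption \ref{as:1} hold, and consider any scheme with $m\le\infty$
scales. For all $\epsilon\in[0,1]$, $\alpha\in(0,1)$ and $k\ge0$, the state of
Algorithm III satisfies
\begin{equation}\label{eq:time}
\Pr\big(\cR_\epsilon(\bt_k)>\alpha\big)\le
\frac1\alpha\left[\sqrt\kappa+\sqrt{\frac{6H^{3/2}}{k+1}}\,\right]^2 .
\end{equation}
\end{theorem}

The right-hand side does not involve $U$, $\Theta$, $n$, $m$ or the scheme. As
$k\to\infty$ it tends to the bound of Corollary \ref{cor:J}. It provides a
stopping rule which can be computed in advance.

\begin{corollary}\label{cor:k}
Let $\epsilon\in(0,1]$, $\alpha,\sigma\in(0,1)$ and
$\Lambda=\log\frac{4}{\alpha(1-\sigma)}$. If
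\[
\delta=1,\qquad J=\frac{2\Lambda}{\epsilon},\qquad
k\ge\frac{40}{\alpha(1-\sigma)}\Big(\frac\Lambda\epsilon\Big)^{3/2},
\]
then $\bt_k$ is a multiscale optimizer with confidence at least $\sigma$.
\end{corollary}

Both the exponent $3/2$ and the slow decay in $k$ belong to the chain and not
to the proof.

\begin{proposition}\label{prop:sharp}
There is an absolute constant $c>0$ with the following property. Let
$0<\epsilon\le10^{-3}$ and $0<\alpha\le1/4$, let $k\ge1/\epsilon$ be an integer,
and let $J,\delta$ be such that $\kappa\le1/k$. Then there are a criterion, a
scheme of nested partitions and a time $t\in[k,6k]$ for which Algorithm III has
\[
\Pr\big(\cR_\epsilon(\bt_t)>\alpha\big)\ge
c\,\min\Big\{1,\frac{1}{\alpha\epsilon^{3/2}k}\Big\}.
\]
\end{proposition}

For $\delta=1$ and $J=(2/\epsilon)\log k$, this matches (\ref{eq:time}) up to a
factor of order $(\log k)^{3/2}$.

An iteration of Algorithm III may evaluate $U$ several times. For a Lipschitz
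criterion the expected number is logarithmic in the Lipschitz constant, which
need not be known.

\begin{proposition}\label{prop:cost}
Suppose that $U$ has Lipschitz constant $L$, and that
$\int\|z-\theta\|Q_i(\theta,dz)\le R\gamma^i$ for all $i$ and almost all
$\theta$, where $0<\gamma<1$. Then the expected number of evaluations of $U$ in
one iteration is at most
\[
2+\frac{1+\max\{0,\log(JLR/\delta)\}}{1-\gamma}.
\]
\end{proposition}

On $[0,1]^n$ one can take $R=\sqrt n$, $\gamma=1/2$ for dyadic cubes, and
$R=e\sqrt n$, $\gamma=e^{-1/n}$ for Gaussian steps. Some dependence on the
regularity of $U$ is unavoidable here. Under Assumption \ref{as:1} alone, no
method has a polynomial number of \emph{evaluations}.

\begin{proposition}\label{prop:exp}
Let $\Theta=[0,1)$ with all its dyadic partitions. Let $b,\ell$ be positive
integers with $\alpha<2^{-b}$ and $\ell\epsilon<1$. Suppose that a randomized
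algorithm evaluates $U$ at most $N$ times and, for every $U$ satisfying
Assumption \ref{as:1}, returns a multiscale optimizer with probability at least
$\sigma$. Then $N+1\ge\sigma2^{b\ell}$.
\end{proposition}

For finite $m$, the analysis also covers the two algorithms of \cite{LLM}. We
start both from $\mu$ and let them keep the current state with probability
$1/2$. Otherwise they propose a point from
$\frac1m\sum_{i<m}Q_i(\bt_k,\cdot)$, a kernel which is symmetric with respect
to $\mu$. Algorithm I accepts the proposal $\theta'$ with probability
$\min\{1,w(\theta')/w(\bt_k)\}$. Algorithm II, due to M\"uller \cite{Muller}
and Doucet, Godsill and Robert \cite{DGR}, treats expected-value criteria
\[
U(\theta)=\int g(x,\theta)P_{\bm x}(dx;\theta).
\]
There $J$ is an integer, and $w(\theta)$ is replaced by
$\prod_{j=1}^J[g(\bm x_j,\theta)+\delta]$. The $\bm x_j$ are drawn
independently from $P_{\bm x}(\cdot;\theta)$ when $\theta$ is generated, and
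they are kept as part of the state.

\begin{proposition}\label{prop:MH}
Let Assumption \ref{as:1} hold, and let $m<\infty$, $\epsilon\in(0,1]$ and
$\alpha\in(0,1)$.

(a) Algorithm I satisfies (\ref{eq:time}) with $6m$ in place of $6$.

(b) Suppose that $g$ takes values in $[0,1]$. Put $\delta=1/\epsilon$ and
$\zeta=e^{-J\epsilon^2/8}$. Then Algorithm II satisfies
\[
\Pr\big(\cR_\epsilon(\bt_k)>\alpha\big)\le(k+1)\zeta+
\frac2\alpha\left[\sqrt\zeta+\sqrt{\frac{6m(J\epsilon)^{3/2}}{k+1}}\,\right]^2 .
\]
\end{proposition}

For a Lipschitz criterion, a cell of diameter at most $\epsilon/L$ contains no
point better than another by more than $\epsilon$. With dyadic cubes in
$[0,1]^n$, a value of $m$ logarithmic in $L\sqrt n/\epsilon$ therefore covers
all scales.

\section{Examples}\label{sec:ex}

Take first the values used in \cite{LLM}: $\epsilon=\alpha=0.01$, $\sigma=0.99$
and $\delta=0.15$. Condition (\ref{eq:Jold}) gives $J=1540$ for a guarantee at
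one scale. Condition (\ref{eq:J}) gives $J=1060$ for a guarantee at infinitely
many.

The second example shows how far apart the two notions can be. Let $n\ge2$, let
$\theta^*$ be the centre of $\Theta=[0,1]^n$, and let
\[
U(\theta)=1-\|\theta-\theta^*\|^2/n .
\]
The mean of $U$ under $\mu$ is $11/12$, and Hoeffding's inequality gives
$\mu(U>23/24)\le e^{-n/18}$. So a point with value $23/24$ belongs to
$\Theta(0,\alpha)$ unless $\alpha$ is exponentially small in $n$.

Now use the Gaussian scheme. Let $r=\|\theta-\theta^*\|>0$, and choose $i$ with
$r/(12n)\le s_i\le r/(6n)$. With probability greater than
$0.135\cdot\frac12>\frac1{16}$, the component of $\xi$ along $\theta-\theta^*$
lies in $[-2,-1]$ and the orthogonal part has squared norm at most $2n$. Since
$\varphi$ is $1$-Lipschitz and fixes $\theta^*$, on this event
\[
\|\varphi(\theta+s_i\xi)-\theta^*\|^2\le r^2-2s_ir+6ns_i^2
\le r^2\Big(1-\frac1{12n}\Big).
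\]
Hence $\overline{\cR}_\epsilon(\theta)\le1/16$ implies
$U(\theta)\ge1-12n\epsilon$. A \emph{constant} residual domain now forces
$\theta$ to be close in value to the global maximum. By Theorem \ref{thm:time}
and Proposition \ref{prop:avg}, an error $\epsilon_0$ is reached with fixed
confidence in $(n/\epsilon_0)^{3/2}$ iterations, up to constants and
logarithms.

\section{Comparison with other approaches}\label{sec:comp}

Table \ref{tab:1} lists guarantees which need no regularity of $U$. If only one
scale matters, its first two rows are cheaper than our bounds, and their cost
is only logarithmic in $1/(1-\sigma)$. We claim no improvement in sample
complexity for that problem.

\begin{table}[ht]
\centering
\caption{Cost at fixed confidence, up to logarithmic factors}\label{tab:1}
\begin{tabular}{llll}
\toprule
method & criterion & scales & cost\\
\midrule
best of independent samples & deterministic & $1$ & $\alpha^{-1}$ evaluations\\
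Gong and Sellke \cite{GS} & expected-value & $1$ &
 $\alpha^{-1}\epsilon^{-2}$ samples\\
\cite[Proposition 9]{LLM} & either & $1$ & $e^{H}$ iterations\\
\midrule
Algorithm III & deterministic & $\infty$ &
 $\alpha^{-1}\epsilon^{-3/2}$ iterations\\
Algorithm I & deterministic & $m$ & $m\alpha^{-1}\epsilon^{-3/2}$ evaluations\\
Algorithm II & expected-value & $m$ & $m\alpha^{-1}\epsilon^{-7/2}$ samples\\
\bottomrule
\end{tabular}
\end{table}

The methods in the first three rows, like that of \cite{Vid}, return one of a
number of independent uniform points. No such method can provide the multiscale
guarantee at polynomial cost. In the examples which prove
Theorem \ref{thm:eq} sharp, the multiscale optimizers have $\mu$-measure
arbitrarily close to $\alpha^\ell$. A budget of at least
$\sigma\alpha^{-\ell}$ uniform points is therefore needed, and for
$m\ge1/\epsilon$ this is exponential in $1/\epsilon$.

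For finite $m$, a local search which tests each scale in turn is an obvious
alternative to MCMC. For $m=\infty$ such a test cannot be completed, whereas
Theorem \ref{thm:time} still applies. It certifies scales which the algorithm
has never inspected.

\section{Conclusions}\label{sec:end}

The guarantee of \cite{LLM} is the one-scale case of a statement which holds at
all scales, under the same assumption and at the same temperature. We have
found the exact confidence of that statement, and have shown that a Markov
chain attains the guarantee in a polynomial number of iterations whether or not
it has mixed. The iteration bound is sharp for Algorithm III up to logarithms.
We do not claim that the evaluation and sample counts in
Propositions \ref{prop:cost} and \ref{prop:MH} are optimal.

\appendix

The symbols $\PP$ and $\EE$ refer to a point $\bt\sim\mu$ together with one run
of the scheme from $\bt$. Under $\PP$,
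\begin{equation}\label{eq:iid}
\text{given $\cF_i$, the points $\bt$ and $Z_i$ are independent, each with law
$\mu_i$.}
\end{equation}
If instead the starting point has density $p$ with respect to $\mu$, an event
$A$ has probability $\EE[p(\bt);A]$. We shall use the inequality
\begin{equation}\label{eq:ratio}
\frac{u-t+\delta}{u+\delta}\le1-\frac{t}{1+\delta},\qquad 0\le t\le u\le1 .
\end{equation}
Writing $S_v=\{w>v\}$ for $v>0$, it gives
\begin{equation}\label{eq:slice}
\theta\in S_v\quad\Longrightarrow\quad
\{U>U(\theta)+\epsilon\}\subseteq S_{v/\kappa}.
\end{equation}
The infimum of an empty set is $\infty$. The proofs of (\ref{eq:new}),
(\ref{eq:time}) and Proposition \ref{prop:MH}(a) use only that $(\Theta,\mu)$
is a standard Borel probability space.

Two of the lower bounds use the following \emph{staircase} with ratios
$\beta_0,\dots,\beta_{N-1}\in(0,1)$. Choose Borel sets
$\Theta=E_0\supset E_1\supset\dots\supset E_N$ with
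$\mu(E_{j+1})=\beta_j\mu(E_j)$, put $E_{N+1}=\emptyset$, and call
$E_j\setminus E_{j+1}$ step $j$. For $i\le N$, the $i$-th partition consists of
$E_i$ and of the steps $0,\dots,i-1$. Later partitions are not refined further.
If $U$ is constant on each step and rises by more than $\epsilon$ from one step
to the next, then $\cR_\epsilon\ge\beta_j$ on step $j$ for $j<\min\{N,m\}$, and
$\cR_\epsilon=0$ on step $N$.

\begin{pf}{Proof of Proposition \ref{prop:avg}}
The measure $Q_i(\theta,\cdot)$ is the mean of $\mu_i$ over runs from $\theta$.
Hence $\overline{\cR}_\epsilon(\theta)-\alpha/2$ is at most the mean of
$(\cR_\epsilon(\theta)-\alpha/2)_+$ over such runs. The expectation of this mean
at $\theta=\bt$ is at most $\int_{\alpha/2}^1(c/a)\,da=c\log(2/\alpha)$. Apply
Markov's inequality at the level $\alpha/2$.
\end{pf}

\begin{pf}{Proof of Theorem \ref{thm:eq}}
Define the $\cF_i$-measurable quantiles
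\[
q_i=\min\{y\in\mathbb{R}:\mu_i(U>y)\le\alpha\}\in[0,1].
\]
We have $\mu_i(U>y)>\alpha$ if and only if $y<q_i$. Letting $y\uparrow q_i$
gives $\mu_i(U\ge q_i)\ge\alpha$. The failure event is
\[
D=\{\cR_\epsilon(\bt)>\alpha\}=\{q_i>U(\bt)+\epsilon\text{ for some }i<m\}.
\]

Fix $u\in[0,1]$. Put $y_0=u$ and, for $j\ge1$,
\[
T_j=\inf\{i<m:q_i>y_{j-1}+\epsilon\},\qquad y_j=q_{T_j},
\]
with $y_j=\infty$ if $T_j=\infty$. If $T_j$ is finite, then $q_i\le y_j$ for all
$i\le T_j$, so $T_{j+1}>T_j$. Thus the $T_j$ are stopping times. On
$\{T_j<\infty\}$ we have $j\le m$ and $u+j\epsilon<y_j\le1$. In particular
$T_{\ell+1}=\infty$. Set
\[
A_j=\{U(\bt)\ge y_j\},\qquad a_j=\PP(A_j\cap D^c),\qquad b_j=\PP(A_j\cap D).
\]
For $j\ge1$ we have $A_j\subseteq\{T_j<\infty\}$, and
\[
a_j+b_j=\sum_{i<m}\EE\big[\mu_i(U\ge q_i);T_j=i\big]
\ge\alpha\,\PP(T_j<\infty).
\]
The event $A_{j-1}\cap D$ is also contained in $\{T_j<\infty\}$, and it is
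disjoint from $A_j\cap D^c$. Therefore $b_{j-1}+a_j\le(a_j+b_j)/\alpha$, that
is,
\[
b_{j-1}\le\frac{b_j}{\alpha}+\frac{1-\alpha}{\alpha}\,a_j .
\]
Moreover $b_\ell=0$, because $T_{\ell+1}=\infty$. Iterating, and using
$A_j\subseteq\{U(\bt)-j\epsilon\ge u\}$, we obtain
\begin{equation}\label{eq:tails}
\PP\big(D,\ U(\bt)\ge u\big)\le(1-\alpha)\sum_{j=1}^\ell\alpha^{-j}\,
\PP\big(D^c,\ U(\bt)-j\epsilon\ge u\big).
\end{equation}
The event $D$ does not depend on $u$. Integrate (\ref{eq:tails}) against the
measure on $[0,1]$ which gives mass $(u+\delta)^J$ to each interval $[0,u]$. By
(\ref{eq:ratio}),
\begin{align*}
\EE[w(\bt);D]
&\le(1-\alpha)\sum_{j=1}^\ell\alpha^{-j}\,
 \EE\big[(U(\bt)-j\epsilon+\delta)^J;\,D^c,\ U(\bt)\ge j\epsilon\big]\\
&\le(1-\alpha)\sum_{j=1}^\ell\alpha^{-j}
 \Big[1-\frac{j\epsilon}{1+\delta}\Big]^J\,\EE[w(\bt);D^c].
\end{align*}
The left-hand side of (\ref{eq:new}) equals $\EE[w(\bt);D^c]/\EE[w(\bt)]$, so
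(\ref{eq:new}) follows.

For sharpness we may assume $\ell\ge1$. Choose $\beta\in(\alpha,1)$ and
$\epsilon'\in(\epsilon,1/\ell]$. Take the staircase with $N=\ell$ and all ratios
equal to $\beta$, and let $U=1-j\epsilon'$ on step $\ell-j$. The multiscale
optimizers are exactly the points of $E_\ell$, and
\[
\frac{\pi(\Theta\setminus E_\ell)}{\pi(E_\ell)}
=(1-\beta)\sum_{j=1}^\ell\beta^{-j}\Big[1-\frac{j\epsilon'}{1+\delta}\Big]^J .
\]
Let $\beta\downarrow\alpha$ and $\epsilon'\downarrow\epsilon$.
\end{pf}

\begin{pf}{Proof of Corollary \ref{cor:J}}
We may assume $\kappa<\alpha$. By Bernoulli's inequality, the $j$-th term of the
sum in (\ref{eq:new}) is at most $(\kappa/\alpha)^j$. So the right-hand side of
(\ref{eq:new}) is at least
$[\sum_{j\ge0}(\kappa/\alpha)^j]^{-1}=1-\kappa/\alpha$. The second assertion
follows from $\kappa\le e^{-J\epsilon/(1+\delta)}$.
\end{pf}

\begin{pf}{Proof of Proposition \ref{prop:balls}}
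Let $Mf(\theta)$ be the supremum over $r>0$ of the average of $|f|$ on
$B(\theta,r)$. Bourgain \cite{Bourgain} proved that
$\int(Mf)^2d\lambda\le C\int f^2d\lambda$ for all $f\in L^2(\mathbb{R}^n)$, with
$C$ independent of $n$ and of the norm. Let $D\subseteq\Theta$ be the set where
the conclusion fails. By (\ref{eq:slice}),
$D\cap S_v\subseteq\{M\one_{S_{v/\kappa}}>\alpha\}$. Hence
$\lambda(D\cap S_v)\le C\alpha^{-2}\lambda(S_{v/\kappa})$. Integration over
$v>0$ gives $\int_Dw\,d\lambda\le C\alpha^{-2}\kappa\int_\Theta w\,d\lambda$.
\end{pf}

Theorem \ref{thm:time} rests on three lemmas. Let $K$ be the kernel defined by
steps 1--3 of Algorithm III, so that the chain has kernel $P=(I+K)/2$. For a
fixed level $v$, put
\[
\tau=\inf\{i<m:Z_i\in S_v\}.
\]
Let $\bt'_v=Z_\tau$ if $\tau<\infty$, and $\bt'_v=\bt$ otherwise. The event
$\{\tau<i\}$ belongs to $\cF_i$, and on this event $\bt'_v$ is
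$\cF_i$-measurable. For $\phi\ge0$, the definition of $K$ gives
\begin{equation}\label{eq:K}
\langle\phi\rangle:=\iint\phi(x,y)\,\pi(dx)K(x,dy)
=\frac1{\mu(w)}\int_0^\infty\EE\big[\phi(\bt,\bt'_v);\bt\in S_v\big]\,dv .
\end{equation}

\begin{lemma}\label{lem:rev}
The kernel $K$ is reversible for $\pi$. With probability one, every iteration
of Algorithm III terminates.
\end{lemma}

\begin{pf}{Proof}
By (\ref{eq:iid}),
\[
\EE\big[\phi(\bt,\bt'_v);\bt\in S_v,\ \tau=i\big]
=\EE\Big[\iint_{S_v\times S_v}\phi\,d\mu_i\,d\mu_i;\ \tau\ge i\Big].
\]
This is unchanged when the two arguments of $\phi$ are swapped. So is the
contribution of $\{\tau=\infty\}$, on which $\bt'_v=\bt$. Reversibility follows
from (\ref{eq:K}).

Let $m=\infty$. The martingale $\mu_i(S_v)$ converges to
$\PP(\bt\in S_v\mid\cF_\infty)$, which is almost surely positive on
$\{\bt\in S_v\}$. On that event $\sum_i\PP(Z_i\in S_v\mid\cF_i)=\infty$, and
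L\'evy's conditional Borel--Cantelli lemma gives $\tau<\infty$. By Fubini's
theorem, an iteration terminates almost surely from $\mu$-almost every state.
The law of each $\bt_k$ is absolutely continuous, because $\pi$ is invariant and
equivalent to $\mu$.
\end{pf}

For any kernel $K$ reversible for $\pi$, let $\langle\cdot\rangle$ denote
integration against $\pi(dx)K(x,dy)$ as above, and let
$\nabla f(x,y)=f(x)-f(y)$. The Dirichlet form of $P=(I+K)/2$ is
\[
\cE(f_1,f_2)=\pi\big(f_1(I-P)f_2\big)
=\tfrac14\langle\nabla f_1\nabla f_2\rangle,\qquad\cE(f)=\cE(f,f).
\]
The next lemma is the maximal inequality announced in the Introduction.

\begin{lemma}\label{lem:max}
Let $\bm\vartheta$ have a bounded density $h$ with respect to $\pi$, and let
$\cE$ be the Dirichlet form of Algorithm III. Then
\[
\Pr\big(\cR_\epsilon(\bm\vartheta)>\alpha\big)\le
\frac1\alpha\Big[\sqrt\kappa+4\,\cE(\sqrt h)^{1/2}\Big]^2 .
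\]
\end{lemma}

\begin{pf}{Proof}
Put $f=\sqrt h$ and fix $v>0$. Write $S=S_v$, $G=S_{v/\kappa}\subseteq S$ and
$\bt'=\bt'_v$. Let
\[
T=\inf\{i<m:\mu_i(G)>\alpha\}.
\]
By (\ref{eq:slice}), $T<\infty$ whenever $\bt\in S$ and
$\cR_\epsilon(\bt)>\alpha$. Define
\[
F=\one\{\bt\in S,\ T<\infty\}
\big[f(\bt')\one\{\tau<T\}+f(\bt)\one\{\tau\ge T\}\big].
\]
We claim that
\begin{equation}\label{eq:claim}
\alpha\,\EE[F^2]\le\EE\big[f(\bt')^2;\bt\in G\big].
\end{equation}
Fix $i<m$. The event $\{T=i,\ \tau<i\}$ belongs to $\cF_i$. On it, $\bt'$ is
$\cF_i$-measurable and $\mu_i(G)>\alpha$. Hence
\begin{align*}
\alpha\,\EE[F^2;T=i,\ \tau<i]
&\le\EE\big[f(\bt')^2\mu_i(G);T=i,\ \tau<i\big]\\
&=\EE\big[f(\bt')^2;\bt\in G,\ T=i,\ \tau<i\big].
\end{align*}
The event $\{T=i,\ \tau\ge i\}$ also belongs to $\cF_i$. Here (\ref{eq:iid})
allows $Z_i$ to take the place of $\bt$:
\begin{align*}
\alpha\,\EE[F^2;T=i,\ \tau\ge i]
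&\le\EE\big[\mu_i(f^2\one_S)\,\mu_i(G);T=i,\ \tau\ge i\big]\\
&=\EE\big[f(Z_i)^2;Z_i\in S,\ \bt\in G,\ T=i,\ \tau\ge i\big]\\
&=\EE\big[f(\bt')^2;\bt\in G,\ T=i,\ \tau=i\big].
\end{align*}
As $i$ varies, the events on the right of these two estimates are all disjoint.
Summation proves (\ref{eq:claim}).

Let $\|\cdot\|$ be the norm of $L^2(\PP)$, and put
$\Delta_v=\|(f(\bt)-f(\bt'))\one_S(\bt)\|$. The triangle inequality, applied on
each side of (\ref{eq:claim}), gives
\begin{align*}
\big\|f(\bt)\one\{\bt\in S,\ \cR_\epsilon(\bt)>\alpha\}\big\|
&\le\Delta_v+\|F\|\\
&\le\Delta_v+\alpha^{-1/2}\big(\|f(\bt)\one_G(\bt)\|+\Delta_v\big)\\
&\le\alpha^{-1/2}\big(\|f(\bt)\one_G(\bt)\|+2\Delta_v\big).
\end{align*}
Regard both sides as functions of $v$, and take their norms in
$L^2(dv/\mu(w))$. On the left, the squared norm is
\[
\EE\big[h(\bt)w(\bt);\cR_\epsilon(\bt)>\alpha\big]/\mu(w)
=\Pr\big(\cR_\epsilon(\bm\vartheta)>\alpha\big).
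\]
Since $\bt\in G$ means $v<\kappa w(\bt)$, the squared norm of
$v\mapsto\|f(\bt)\one_G(\bt)\|$ is $\kappa\,\pi(h)=\kappa$. By (\ref{eq:K}), the
squared norm of $v\mapsto\Delta_v$ is $\langle(\nabla f)^2\rangle=4\cE(f)$.
Minkowski's inequality completes the proof.
\end{pf}

It remains to bound the Dirichlet form at a given time. In the next proof,
(\ref{eq:ent}) is the entropy estimate underlying \cite{BCESZ,LMRRW}, and
(\ref{eq:tur}) is an uncertainty relation of the type in \cite{LGU}. We prove
both, since we need a general state space and explicit constants.

\begin{lemma}\label{lem:last}
Let $K$ be any kernel reversible for a probability measure $\pi$, and let
$P=(I+K)/2$. Let $h_0$ be a density with respect to $\pi$ such that
$\sup h_0\le e^H\inf h_0$, and put $h_j=P^jh_0$. Then, for all $k\ge0$,
\[
\cE(\sqrt{h_k})\le\frac{3H^{3/2}}{8(k+1)} .
\]
\end{lemma}

\begin{pf}{Proof}
Every $h_j$ lies between $\inf h_0>0$ and $\sup h_0\le e^H$. Put
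$e_j=\cE(\sqrt{h_j})$. For bounded functions $a\ge0$, $f_1$ and $f_2$, the
identity $P=(I+K)/2$ and the inequality $s^2+t^2\ge(s-t)^2/2$ give
\begin{equation}\label{eq:lazy}
\iint a(x)\,[f_1(x)-f_2(y)]^2\,\pi(dx)P(x,dy)
\ge\tfrac14\big\langle a(x)(\nabla f_2)^2\big\rangle .
\end{equation}

By reversibility and the inequality $s\log(s/t)-s+t\ge(\sqrt s-\sqrt t)^2$,
\begin{align*}
\pi(h_j\log h_j)-\pi(h_{j+1}\log h_{j+1})
&=\iint\Big[h_j(y)\log\frac{h_j(y)}{h_{j+1}(x)}-h_j(y)+h_{j+1}(x)\Big]
 \pi(dx)P(x,dy)\\
&\ge\iint\Big[\sqrt{h_{j+1}(x)}-\sqrt{h_j(y)}\Big]^2\pi(dx)P(x,dy).
\end{align*}
By (\ref{eq:lazy}) this is at least $e_j$. Relative entropy is nonnegative, so
\begin{equation}\label{eq:ent}
\sum_{j\ge0}e_j\le\pi(h_0\log h_0)\le H .
\end{equation}

Next put $r_0=0$ and $r_j=(h_j-h_{j-1})/h_j$ for $j\ge1$. Let
\[
I_j=\pi(h_jr_j^2),\qquad
d_j=\iint h_j(x)\,[r_j(x)-r_{j+1}(y)]^2\,\pi(dx)P(x,dy).
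\]
For $j\ge1$ we have $P(h_jr_j)=h_{j+1}r_{j+1}$. Expanding the square therefore
gives $d_j=I_j-I_{j+1}$ for $j\ge1$, while $d_0=I_1$. For every $j\ge0$,
\begin{align*}
I_{j+1}&=\pi\big(r_{j+1}(h_{j+1}-h_j)\big)
 =-\tfrac14\langle\nabla r_{j+1}\nabla h_j\rangle\\
&\le\tfrac12\Big\langle\sqrt{h_j(x)}\,|\nabla r_{j+1}|\,
 \big|\nabla\sqrt{h_j}\big|\Big\rangle
 \le2\sqrt{d_je_j}.
\end{align*}
The first inequality uses
$\nabla h_j=(\sqrt{h_j(x)}+\sqrt{h_j(y)})\nabla\sqrt{h_j}$ and the symmetry of
$\langle\cdot\rangle$. The second uses the Cauchy--Schwarz inequality and
(\ref{eq:lazy}). It follows that $I_1\le4e_0$ and, for $j\ge1$,
\begin{align*}
(j+1)^2I_{j+1}-j^2I_j&=(2j+1)I_{j+1}-j^2d_j\\
&\le2(2j+1)\sqrt{d_je_j}-j^2d_j\le\frac{(2j+1)^2}{j^2}\,e_j\le9e_j .
\end{align*}
Summing and using (\ref{eq:ent}), we get
\begin{equation}\label{eq:tur}
(k+1)^2I_{k+1}\le9H .
\end{equation}

Finally, choose a constant $c$ with $|\log h_k-c|\le H/2$. The inequality
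$4(\sqrt s-\sqrt t)^2\le(s-t)\log(s/t)$ and the Cauchy--Schwarz inequality give
\[
4e_k\le\cE(\log h_k,h_k)=\pi\big((\log h_k-c)(h_k-h_{k+1})\big)
\le\frac H2\,\pi\big(h_{k+1}|r_{k+1}|\big)\le\frac H2\sqrt{I_{k+1}} .
\]
Now apply (\ref{eq:tur}).
\end{pf}

\begin{pf}{Proof of Theorem \ref{thm:time} and Corollary \ref{cor:k}}
The density of $\bt_0$ with respect to $\pi$ is $h_0=\mu(w)/w$, and
$\sup h_0\le e^H\inf h_0$. By Lemma \ref{lem:rev}, the density of $\bt_k$ is
$h_k=P^kh_0$. Lemma \ref{lem:last} gives
$16\,\cE(\sqrt{h_k})\le6H^{3/2}/(k+1)$, and Lemma \ref{lem:max} then gives
(\ref{eq:time}).

With the parameters of the corollary, $\kappa\le e^{-\Lambda}$ and
$H=(2\log2)\Lambda/\epsilon$. Since $24(2\log2)^{3/2}<40$, both $\kappa$ and
$6H^{3/2}/(k+1)$ are at most $\alpha(1-\sigma)/4$.
\end{pf}

\begin{pf}{Proof of Proposition \ref{prop:sharp}}
Let $\ell=\lfloor1/(3\epsilon)\rfloor$, so that $333\le\ell\le k/3$. Take the
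staircase with $N=2\ell$, $m=\infty$, and ratios
\[
\beta_j=\frac{\ell}{2k}\quad(0\le j<\ell),\qquad
\beta_j=2\alpha\quad(\ell\le j<2\ell).
\]
Let $U=j/(2\ell)$ on step $j$. Then $\cR_\epsilon>\alpha$ on
$E_\ell\setminus E_{2\ell}$.

From step $j$, the level $v$ gives $S_v=E_j$ with probability at least
$1-\kappa$. For $i\le j$ the trial point $Z_i$ is uniform on
$E_i\supseteq E_j$. So in that case a trial with index at most $j$ is accepted,
and the new state is uniform on $E_j$. Hence $P\ge(1-\kappa)P^\circ$, where
$P^\circ$ keeps the state with probability $1/2$ and otherwise draws it
uniformly from $E_j$. Since $(1-\kappa)^{6k}\ge4^{-6}$, it suffices to prove the
claim for the chain with kernel $P^\circ$, started from $\mu$.

This chain never descends. When it first enters $E_j$ it is uniform on $E_j$,
independently of the past. So the times $V_j$ which it spends on the steps
$j<2\ell$ are independent. With probability $\beta_j$ we have $V_j=0$, and
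otherwise $V_j$ is geometric on $\{1,2,\dots\}$ with parameter $\beta_j/2$. Thus
$V_j$ has mean $2(1-\beta_j)/\beta_j$ and variance at most $8/\beta_j^2$. Put
\[
X=\sum_{j<\ell}V_j,\qquad X'=\sum_{\ell\le j<2\ell}V_j .
\]
The state at time $t$ lies in $E_\ell\setminus E_{2\ell}$ exactly when
$X\le t<X+X'$.

The mean of $X$ is $\bar x=4k-2\ell\in[3k,4k]$. Its variance is at most
$32k^2/\ell\le s^2$, where
$s=\lceil6k/\sqrt\ell\,\rceil\le7k/\sqrt\ell\le k/2$. The mean of $X'$ is at
least $\ell/(2\alpha)$, and its variance is at most $2\ell/\alpha^2$. By
Chebyshev's inequality, with probability at least
$1-\frac14-\frac{32}{\ell}>\frac12$ we have both $|X-\bar x|\le2s$ and
$X'\ge\ell/(4\alpha)$. On this event, at least $\min\{s,\ell/(4\alpha)\}$ of the
$5s$ integers in $[\bar x-2s,\bar x+3s)\subseteq[k,6k]$ lie in $[X,X+X')$. So
for one of these integers $t$,
\[
\Pr(X\le t<X+X')\ge\frac1{10}\min\Big\{1,\frac{\ell}{4\alpha s}\Big\}
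\ge\frac1{10}\min\Big\{1,\frac{\ell^{3/2}}{28\alpha k}\Big\}.
\]
Since $\ell\ge1/(6\epsilon)$, the claim follows.
\end{pf}

\begin{pf}{Proof of Proposition \ref{prop:cost}}
Think of all trial points as generated in advance from the current state
$\theta$. The function $\log w$ has Lipschitz constant $JL/\delta$. Given $Z_i$,
the probability that $w(Z_i)\le v$ is
\[
\big(1-w(Z_i)/w(\theta)\big)_+\le(JL/\delta)\,\|Z_i-\theta\| .
\]
With $A=JLR/\delta$, the expected number of evaluations is therefore at most
$1+\sum_{i\ge0}\min\{1,A\gamma^i\}$. Let
$i_0=\lceil\max\{0,\log A\}/(1-\gamma)\rceil$. Then $A\gamma^{i_0}\le1$, so the
sum is at most $i_0+1/(1-\gamma)$.
\end{pf}

\begin{pf}{Proof of Proposition \ref{prop:exp}}
We choose $U$ at random. For a large integer $M$, draw $i_0$ uniformly from
$\{0,b\ell,\dots,(M-1)b\ell\}$. Call the binary digits in positions
$i_0+1,\dots,i_0+b\ell$ the window, and divide it into $\ell$ blocks of length
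$b$. Give each dyadic interval of generation $i_0$ an independent uniform word
of $b\ell$ bits. Put $U(\theta)=j/\ell$, where $j$ is the number of initial
blocks in which the window of $\theta$ agrees with the word of its interval. If
$j<\ell$, then a fraction $2^{-b}>\alpha$ of the interval of generation $i_0+jb$
containing $\theta$ has value at least $U(\theta)+1/\ell$. So only points with
$U=1$ are multiscale optimizers.

Fix the internal randomness of the algorithm, and count its output as a last
query. There are $\ell+1$ possible answers to a query. So all points which can
ever be queried lie in a set of at most $N'=(N+1)(\ell+1)^N$ elements, which
does not depend on $U$. With probability at least $1-(N')^2/M$, no two points of
this set have their first differing digit in the window. Condition on such an
$i_0$. A query in an interval of generation $i_0$ which has been visited before
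repeats an earlier value. A query in a new interval has value $1$ with
conditional probability $2^{-b\ell}$. Averaging over the internal randomness
gives $\sigma\le(N+1)2^{-b\ell}+(N')^2/M$. Let $M\to\infty$.
\end{pf}

\begin{pf}{Proof of Proposition \ref{prop:MH}}
(a) By (\ref{eq:iid}), each measure $\mu(dx)Q_i(x,dy)$ is symmetric. So
Algorithm I has a kernel $(I+K')/2$ with $K'$ reversible for $\pi$. Its
Dirichlet form is
\[
\cE'(f)=\frac{1}{4m\,\mu(w)}\sum_{i<m}
\EE\big[(f(\bt)-f(Z_i))^2\min\{w(\bt),w(Z_i)\}\big].
\]
In (\ref{eq:K}), the event $\{\bt\in S_v,\ \tau=i\}$ implies
$v<\min\{w(\bt),w(Z_i)\}$. Hence $\cE(f)\le m\,\cE'(f)$. Apply
Lemma \ref{lem:last} to $K'$, and then Lemma \ref{lem:max}.

(b) We may assume $\zeta\le1/2$, since otherwise the bound exceeds $1$. Write
the state as $(\theta,g_1,\dots,g_J)\in\Theta\times[0,1]^J$, where
$g_j=g(\bm x_j,\theta)$. As reference measure, take the law of this vector when
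$\theta\sim\mu$ and the samples are fresh. Extend the scheme by attaching fresh
samples to each trial point, while the observations ignore all samples. The
extended neighbourhood is then the law of a point drawn from $\mu_i$ with fresh
samples. Put
\[
\hat U=\frac1J\sum_{j=1}^Jg_j,\qquad
\tilde U=\prod_{j=1}^J(g_j+\delta)^{1/J}-\delta\in[0,1].
\]
Algorithm II is exactly Algorithm I for the criterion $\tilde U$ on the extended
space. Let $\tilde\cR$ denote the corresponding quantity in
Definition \ref{def:multi}. Since $\delta=1/\epsilon\ge1$, we have
$[1-\epsilon/(4+4\delta)]^J\le\zeta$ and $H\le J\epsilon$. So part (a) gives, at
time $k$,
\begin{equation}\label{eq:ext}
\Pr\big(\tilde\cR_{\epsilon/4}>\alpha/2\big)\le
\frac2\alpha\left[\sqrt\zeta+\sqrt{\frac{6m(J\epsilon)^{3/2}}{k+1}}\,\right]^2 .
\end{equation}

The inequality of arithmetic and geometric means gives $\tilde U\le\hat U$. The
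empirical variance of the $g_j$ is at most $1/4$. So Taylor expansion of
$\log(g_j+\delta)$ about $\hat U$ gives
$\log(\tilde U+\delta)\ge\log(\hat U+\delta)-1/(8\delta^2)$, and hence
\[
0\le\hat U-\tilde U\le\frac{1+\delta}{8\delta^2}\le\frac\epsilon4 .
\]
For a fresh batch of samples at any point $\theta$, Hoeffding's inequality
bounds by $\zeta$ the probability of each of the events
$\hat U>U(\theta)+\epsilon/4$ and $\hat U<U(\theta)-\epsilon/4$. At most $k+1$
batches are drawn up to time $k$. So, outside an event of probability at most
$(k+1)\zeta$, the state at time $k$ has $\tilde U\le U(\bt_k)+\epsilon/4$. On the
other hand, if $U(\theta')>U(\bt_k)+\epsilon$, a fresh batch at $\theta'$ has
$\tilde U>U(\bt_k)+\epsilon/2$ with probability at least $1-\zeta\ge1/2$.
Outside the exceptional event we therefore have
$\tilde\cR_{\epsilon/4}\ge\cR_\epsilon(\bt_k)/2$, and the claim follows from
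(\ref{eq:ext}).
\end{pf}

\end{document}
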